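# Meeting times of coupled replica exchange: two modes, but not three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased Markov chain Monte Carlo estimators are built from two coupled chains, and their cost is governed by the time the chains take to meet. For multimodal targets it is natural to couple two replica exchange ensembles. We show that the success of this strategy depends on the number of modes. With two modes and enough local moves between swaps, common random numbers make the ensembles meet within the mixing time, up to a factor logarithmic in the number of temperatures. With three modes, the algorithm can mix in polynomial time while every Markovian coupling needs a time exponential in the number of temperatures. This happens for separated Normal components with distinct weights in high dimension, even with exact sampling within components and a stationary start. As an application of the positive result, we prove polynomial meeting times for the two-dimensional Ising model at every temperature and from any initial states.

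## 1 Introduction

Couplings can remove the initialization bias of Markov chain Monte Carlo (MCMC) methods. Building on Glynn and Rhee (2014), Jacob, O'Leary and Atchadé (2020) run two copies of a chain until they coincide, and obtain estimators that can be averaged across processors. The same meeting times yield computable convergence bounds (Biswas et al., 2019). Both uses require a coupling that meets about as fast as the chain mixes, and such couplings are designed one algorithm at a time (Atchadé and Jacob, 2024).

Multimodal targets are the hardest test of this approach, and the standard sampler for them is replica exchange (Geyer, 1991). Jacob et al. (2020, Section 5.3) coupled two ensembles for an Ising model. Their meeting times first fell and then rose with the number $N$ of temperatures, and they suggested that the rise comes from the need for all replicas to agree at once.

In this paper we study the price of that requirement. For two modes it is at most a factor of order $\log N$ (Proposition 3.1). For three or more modes it can be exponential in $N$, and no choice of coupled kernel avoids it (Proposition 3.3). With two modes, a swap can move a disagreement between the ensembles but cannot duplicate it. A third mode allows duplication, and the marginal laws alone force it to occur.

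Earlier analyses of replica exchange concern a single ensemble (Madras and Zheng, 2003; Woodard et al., 2009; Syed et al., 2022). Markovian couplings are known to be inefficient for some other chains (Burdzy and Kendall, 2000; Kumar and Ramesh, 2001), and physicists relate the failure of particular couplings to damage spreading (Bernard et al., 2010). Our positive result uses the order-preserving property of exclusion processes (Liggett, 1985) and the link between monotone coupling and mixing (Propp and Wilson, 1996). The lower bound borrows an interaction potential from the theory of conservation laws (Glimm, 1965).

Section 2 describes the algorithm and its couplings, and Section 3 states the general results. Section 4 applies them to Normal mixtures and to the Ising model. Section 5 discusses limitations. Proofs are in the appendix.

## 2 Unbiased estimation from coupled ensembles

### 2.1 Replica exchange

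Let $\pi_\theta$ have density proportional to $\exp(\theta U(x))$ on a Polish space $\mathcal X$. Given $\theta_0<\dots<\theta_N$, write $\pi_j=\pi_{\theta_j}$ and $\Pi=\pi_0\otimes\dots\otimes\pi_N$. Let $P_j$ be a $\pi_j$-invariant kernel. An ensemble is a vector $(x_0,\dots,x_N)$, and we call its indices levels. We use the even-odd swap order of Okabe et al. (2001), which Syed et al. (2022) recommend for parallel hardware.

> **Algorithm 1** (iteration $t=0,1,\dots$).
> 1. Local move: independently for each $j$, replace $x_j$ by a draw from $P_j(x_j,\cdot)$.
> 2. Swaps: independently for each $j\in\{1,\dots,N\}$ with $j-t$ odd, exchange $x_{j-1}$ and $x_j$ with probability $\min\{1,\exp[(\theta_j-\theta_{j-1})(U(x_{j-1})-U(x_j))]\}$.

Let $d(t)$ be the total variation distance to $\Pi$ after $t$ iterations, maximized over initial states. Let $t_{\rm mix}$ be the least even $t$ with $d(t)\le1/4$.

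### 2.2 Couplings and estimators

A coupling $(X_t,Y_t)$ of two ensembles is *causal* if, given the joint past, each of $X_{t+1}$ and $Y_{t+1}$ has the law prescribed by Algorithm 1. This includes every Markovian coupling of the iterations, whether or not it can be implemented. The meeting time is $\tau=\inf\{t\ge0:X_t=Y_t\}$.

The simplest example is the *common random number coupling*. Each local move is written as a random map $\Phi_j$ with $\Phi_j(x)\sim P_j(x,\cdot)$. Both ensembles use the same maps and the same uniform variables for their swaps, so they stay together after $\tau$.

To estimate $\Pi(h)$, give $X$ a head start of two iterations, so that $X_{-2}$ and $Y_0$ have the same law. The estimator of Jacob et al. (2020) is then
$$H_k=h(X_{2k-2})+\sum_{i\ge k}\{h(X_{2i})-h(Y_{2i})\}.$$
It requires running the ensembles until they meet. By their Proposition 3.1, it is unbiased for bounded $h$ when the chain is ergodic and $\tau$ has geometric tails.

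## 3 Properties of meeting times

### 3.1 Two modes

The first assumption says that a local move merges chains that lie in the same mode. The modes need not be symmetric, and they may communicate at some levels.

**Assumption 3.1.** There are a map $s:\mathcal X\to\{-,+\}$, states $x_j^\pm$ and a number $\eta\ge0$ with the following property. For every $j$, and for $X\sim\pi_j$ independent of $\Phi_j$, both of these statements hold with probability at least $1-\eta$:

- $\Phi_j(X)=\Phi_j(x_j^{s(X)})$;
- either $\Phi_j(x_j^+)=\Phi_j(x_j^-)$, or $s(\Phi_j(x_j^+))=+$ and $s(\Phi_j(x_j^-))=-$.

Let $t_\star$ be the least even $t\ge2$ with $d(t)\le1/(20(N+1)^2)$. Submultiplicativity gives $t_\star=O(t_{\rm mix}\log(N+1))$.

**Proposition 3.1.** *Suppose that Assumption 3.1 holds with $\eta\le1/(36(N+1)^4t_\star)$. Under the common random number coupling, from any pair of initial states,*
$$\mathbb P(\tau>k(2t_\star+2))\le2^{-k}\quad\text{for all integers }k\ge0.$$

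By the coupling inequality, no coupling improves on this by more than the logarithmic factor in the worst case. Also, the sum in $H_k$ is bounded by $2\|h\|_\infty(\tau-2k)_+$. Choosing $k$ of order $t_\star\log t_\star$ therefore gives an unbiased estimator with variance at most $2\|h\|_\infty^2$, at an expected cost of $O(t_\star\log t_\star)$ iterations.

### 3.2 Three or more modes

For the lower bound we let the local moves be exact within each mode, so that slow local exploration plays no role.

**Assumption 3.2.** The space is partitioned into modes $\mathcal X_1,\dots,\mathcal X_K$. We have $P_0(x,\cdot)=\pi_0$, and $P_j(x,\cdot)=\pi_j(\cdot\mid\mathcal X_i)$ for $j\ge1$ and $x\in\mathcal X_i$.

The vector of modes is then a Markov chain. Let $r_j(i,i')$ be the probability of rejecting the swap of levels $j-1$ and $j$ when they are in modes $i$ and $i'$ respectively.

**Assumption 3.3.** There are $B\ge1$ and $\lambda>0$ such that $\pi_j(\mathcal X_i)\ge1/B$ and $|Nr_j(i,i')-\lambda|\le B$ for all $j,i,i'$.

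This describes a well-tuned ladder. No mode is negligible, and the rejection rates are nearly equal. The number $\lambda$ plays the role of the global communication barrier of Syed et al. (2022).

**Proposition 3.2.** *Under Assumptions 3.2 and 3.3, if $\lambda\ge2B$ and $N\ge4\lambda$, then $t_{\rm mix}\le N^C$, where $C$ depends only on $B$.*

The last assumption says that the modes are not interchangeable.

**Assumption 3.4.** We have $K\ge3$, and for all $j$ and all distinct $i,i',l$,
$$N|r_j(i,l)-r_j(i',l)|\ge1/B,\qquad N|r_j(l,i)-r_j(l,i')|\ge1/B.$$

**Proposition 3.3.** *For every $B$ there is $\lambda_0$, and for every $\lambda\ge\lambda_0$ there are $c>0$ and $N_0$, such that the following holds. Suppose that Assumptions 3.2–3.4 hold with $N\ge N_0$, and that $X_0$ and $Y_0$ are independent with law $\Pi$. Then every causal coupling satisfies*
$$\mathbb P(\tau\le e^{cN})\le e^{-cN}.$$

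To see the mechanism, suppose that two adjacent levels hold modes $(i,l)$ in one ensemble and $(i',l)$ in the other. If only the first ensemble swaps, the pairs become $(l,i)$ and $(i',l)$. When $l\notin\{i,i'\}$, one disagreement has become two, and Assumption 3.4 prevents the coupling from always making the same decision. Disagreements are removed at level 0, but for large $\lambda$ they multiply before they get there.

Thus $H_k$ has exponential cost although the algorithm mixes in polynomial time. Convergence bounds based on these meeting times stay uninformative for exponentially long, although both ensembles are exactly stationary.

## 4 Illustrations

### 4.1 Mixture of Normals

Consider a mixture of $K$ standard Normal components in $\mathbb R^d$, with weights proportional to $e^{u_i}$, in the limit of infinitely distant means. A state is a pair $(i,z)$, and $U(i,z)=u_i-|z|^2/2$. We use the geometric ladder $\theta_j=\theta_0^{1-j/N}$ and the local moves of Assumption 3.2. The map $\Phi_j$ draws a new $z$, and also a new $i$ when $j=0$.

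**Proposition 4.1.** *Fix $\theta_0\in(0,1)$ and distinct $u_1,\dots,u_K$. For every large enough $d$ there are $C,c>0$ such that the following holds for all large $N$. The mixing time is at most $N^C$. If $K=2$, common random numbers give $\mathbb E[\tau]\le N^C$ from any initial states. If $K\ge3$, every causal coupling started from $\Pi\otimes\Pi$ has $\mathbb P(\tau\le e^{cN})\le e^{-cN}$.*

To verify this, let $G,G'$ be independent Gamma$(d/2,1)$ variables. Put $q(v)=\mathbb E[(v+G-G')_+]$ and $\ell=\log(1/\theta_0)$. At level $j$, the variable $|z|^2/2$ has the law of $G/\theta_j$. Expanding the acceptance probability gives, for fixed $d$ and uniformly in $j$,
$$Nr_j(i,i')=\ell\,q(\theta_j(u_{i'}-u_i))+O(1/N).$$
For large $d$, the derivative $q'(v)=\mathbb P(G-G'>-v)$ lies in $[1/3,1]$ whenever $|v|\le\max u-\min u$. Hence Assumption 3.3 holds for large $N$, as does Assumption 3.4 if $K\ge3$. The constant $B$ does not depend on $d$, while $\lambda=\ell q(0)\sim\ell\sqrt{d/2\pi}$. If $K=2$, Assumption 3.1 holds with $\eta=0$. Propositions 3.1–3.3 now give the result.

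### 4.2 Ising model

Let $x$ be a configuration of $\pm1$ spins on the $n\times n$ torus, with $n\ge3$. Let $U(x)$ be the sum of $x_ux_v$ over edges $uv$. Above $\theta_c=\frac12\log(1+\sqrt2)$, a single heat bath chain needs time exponential in $n$ to mix, and hence to meet from the worst initial states.

Fix $0\le\theta_{\min}\le\theta_c<\theta_{\max}$, and take an equally spaced ladder from $\theta_{\min}$ to $\theta_{\max}$. A local move consists of $T$ heat bath updates at uniformly chosen sites. Each update sets the spin to $+1$ when a uniform variable falls below the conditional probability of $+1$. Sharing that variable gives the maximal coupling of the conditional distributions.

**Proposition 4.2.** *There is $C$, depending only on $\theta_{\min}$ and $\theta_{\max}$, such that if $N\ge n^2$ and $T\ge N^C$, then the common random number coupling satisfies*
$$\mathbb P(\tau>t)\le2\exp(-t/N^C)$$
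*for all $t$ and all pairs of initial states.*

Taking $N=n^2$ and $T=\lceil N^C\rceil$ gives unbiased estimators of bounded test functions, with bounded variance and polynomial expected cost, at every temperature. No idealization of the local moves is involved.

The proof verifies Assumption 3.1 and supplies the mixing bound that Proposition 3.1 needs, uniformly across the critical window. It adapts the block argument of Lubetzky and Sly (2012) and the comparison with ground-state initializations of Gheissari and Sinclair (2022). It does not use worst-case mixing within a phase, for which see Ganguly and Gheissari (2026).

## 5 Discussion

Experiments on bimodal targets, including the Ising model, can give a misleading picture of coupled replica exchange. Two modes carry an order that swaps preserve. With three modes, the ensembles can fail to meet for a reason that better coupled kernels cannot address.

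The results have limits. They concern rounds of disjoint swaps separated by local moves, and do not cover the sequential sweep of swaps used by Jacob et al. (2020). The lower bound assumes ideal local moves, independent stationary initializations, and $N$ large compared with $\lambda$. It leaves open the case of $N$ comparable to $\lambda$. The exponent in Proposition 4.2 is not explicit.

Couplings that look ahead over several rounds are not causal, and might escape the lower bound. Another route is to couple an annealing scheme through independent Metropolis–Hastings (Middleton et al., 2019), which keeps no persistent ensemble.

## A Proofs

### A.1 Proof of Proposition 3.1

Call an iteration *regular* for an ensemble if both statements of Assumption 3.1 hold at every level. Write $s(x)$ for the vector of modes of an ensemble $x$. Suppose that an iteration is regular for $x$ and $y$. If $s(x)=s(y)$, the ensembles meet.

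If $s(x)\ge s(y)$ coordinatewise, this order is preserved. Indeed, after the local move each level has either equal states, or mode $+$ in $x$ and mode $-$ in $y$. Consider a proposed swap. If the states agree at both levels, the decisions agree. Otherwise $x$ has modes $(+,+)$ on these levels or $y$ has modes $(-,-)$, and the order holds whatever the decisions.

Suppose first that $X_0$ and $Y_0$ both have law $\Pi$, with any dependence. Draw $Z\sim\Pi$ independently. Pass from $X_0$ to $Z$ and then to $Y_0$ by changing one level at a time. This gives $2N+3$ ensembles, each with law $\Pi$ because $\Pi$ is a product. Run them all with the same random numbers, and put $t=t_\star$. By stationarity, the first $t+1$ iterations are regular for all of them, except with probability at most
$$\beta=(2N+3)(N+1)(t+1)\eta.$$

Two consecutive ensembles differ initially in at most one level, so we can name them $Z^+,Z^-$ with $s(Z_0^+)\ge s(Z_0^-)$. Let $M$ count the levels in mode $+$. Let $\Sigma$ be the sum of $M(Z_t^+)-M(Z_t^-)$ over the $2(N+1)$ pairs. Conditioning on the initial states gives $\mathbb E[\Sigma]\le4(N+1)^2d(t)$. On the regular event $\Sigma\ge\mathbf 1(\tau>t+1)$, and $\Sigma\ge-2(N+1)^2$ always. Hence
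$$\mathbb P(\tau>t+1)\le4(N+1)^2d(t)+\{2(N+1)^2+1\}\beta.$$

From arbitrary initial states, first run $t$ iterations. The resulting pair can be coupled to equal a pair with marginals $\Pi$, except with probability $2d(t)$. Therefore
$$\mathbb P(\tau>2t+2)\le5(N+1)^2d(t)+9(N+1)^4t\eta\le1/2.$$
The Markov property completes the proof. ∎

### A.2 Proof of Proposition 3.2

We begin with a lemma that will also serve for the Ising model. Norms are in $L^2(\Pi)$. Let $R$ be the operator of the local move and $S_j$ that of the swap step between levels $j-1$ and $j$. Put $\mathcal R(F)=\|F\|^2-\|RF\|^2$. Let $D_jF$ be the change in $F$ when these two levels are transposed.

**Lemma A.1.** *Suppose that the state space is finite, that $R$ is self-adjoint and positive semidefinite, and that for some $\Gamma\ge2$ and all $F$ and $j$,*
$$\operatorname{Var}F\le\Gamma\Big(\mathcal R(F)+\sum_i\|D_iF\|^2\Big),\tag{A.1}$$
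$$\|D_jF\|^2\le\Gamma\big(\mathcal R(F)+\|F\|^2-\|S_jF\|^2\big).\tag{A.2}$$
*Then $t_{\rm mix}\le(\Gamma N)^C\log(2/\min\Pi)$ for an absolute constant $C$.*

*Proof.* Let $F$ be centered with $\|F\|=1$. Put $F_1=RF$, $F_2=S_{\rm even}F_1$, $F_3=RF_2$ and $F_4=S_{\rm odd}F_3$, where $S_{\rm even}$ and $S_{\rm odd}$ are products of commuting contractions $S_j$. Write $\|F_4\|^2=1-\varepsilon^2$, so that each step loses at most $\varepsilon^2$ in squared norm.

The spectral theorem gives $\mathcal R(F_1)\le\varepsilon^2$, $\mathcal R(F_3)\le\varepsilon^2$ and $\|F_3-F_2\|\le\varepsilon$. For even $j$ we have $\|S_jF_1\|\ge\|F_2\|$, so (A.2) gives $\|D_jF_1\|\le\sqrt{2\Gamma}\,\varepsilon$. Likewise $\|D_jF_3\|\le\sqrt{2\Gamma}\,\varepsilon$ for odd $j$.

Since $|S_jF_1-F_1|\le|D_jF_1|$, telescoping gives $\|F_2-F_1\|\le N\sqrt{2\Gamma}\,\varepsilon$. By (A.2), $D_j$ has norm at most $\sqrt{2\Gamma}$. It follows that $\|D_jF_1\|\le C\Gamma N\varepsilon$ for all $j$. Now (A.1) and $\|F_1\|^2\ge1-\varepsilon^2$ imply $\varepsilon\ge(\Gamma N)^{-C}$.

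Thus $S_{\rm odd}RS_{\rm even}R$ contracts centered functions by a factor $1-(\Gamma N)^{-C}$, after increasing $C$. Iterating this and bounding total variation by the $L^2$ distance proves the lemma. ∎

Apply the lemma to the chain of modes, for which $R$ redraws level 0. We have $1/N\le r_j\le3/8$ and
$$\|F\|^2-\|S_jF\|^2=\Pi[r_j(1-r_j)(D_jF)^2].$$
So (A.2) holds with $\Gamma=2N$.

By detailed balance, an adjacent transposition changes the probability of a mode vector by a factor of the form $(1-r_j(i,i'))/(1-r_j(i',i))\le1+4B/N$. To redraw level $k$, transpose it down to level 0, replace it by a draw from the mode weights of $\pi_k$, and transpose it back. Starting from $\Pi$, every intermediate vector has law at most $Be^{8B}\Pi$. The Efron–Stein and Cauchy–Schwarz inequalities then give (A.1) with $\Gamma=C(B)N^2$.

Finally, each mode vector has probability at least $B^{-N-1}$, and the law of the full ensemble after an iteration depends only on the preceding modes. This proves the proposition. ∎

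### A.3 Proof of Proposition 3.3

Here $C,c$ depend only on $B$, while $C_\lambda,c_\lambda$ may also depend on $\lambda$. We take $\lambda$ large in terms of $B$, and then $N$ large. The accept-reject decisions of each ensemble can be adjoined to the probability space by sampling them conditionally on its transitions.

**Carriers.** At time $t$, give level $j$ the position $p=j$ if $j-t$ is even, and $p=2N+1-j$ otherwise. At each of these $N+1$ positions place a *carrier*, which holds the modes of that level in $X$ and in $Y$. At every iteration all carriers advance by one position, modulo $2N+2$.

Swaps are proposed between the carriers at positions $p$ and $2N-p$, for $0\le p<N$. We call these carriers *partners*. In each ensemble, partners keep their modes if the swap is accepted and trade them if it is rejected. Modes are redrawn only at positions $0$ and $2N+1$, which correspond to level 0.

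Let $D$ be the set of carriers at positions $1,\dots,2N$ whose two modes differ. For a carrier $a$ at position $p_a$, put $y_a=p_a/N$. Let $J$ be the total number of rejections in the two ensembles during an iteration. Within one ensemble, rejections are independent given the modes and have probability at most $2\lambda/N$. By Cauchy–Schwarz, any causal coupling satisfies
$$\mathbb E[e^J\mid\text{past}]\le C_\lambda.\tag{A.3}$$

**A Lyapunov function.** Set $L=4B+4$, and define on $[0,2]$
$$f(y)=e^{Ly(2-y)}-1,\qquad w(y)=f(y)+\frac{f'(y)+2L}{2\lambda}.$$
Direct calculation gives $w(2)=0$ and
$$w(y)-w(2-y)=\frac{f'(y)}{\lambda},\qquad \tfrac12f''(y)-B|f'(y)|\ge1\ \text{ if }|y-1|\ge\tfrac12.\tag{A.4}$$
We have $f(y)\ge Ly(2-y)$. Also $f'+2L$ is at least $2L$ on $[0,1]$ and at least $-C(2-y)$ on $[1,2]$. For large $\lambda$ it follows that $w\ge f/2$, that $w(y)\ge(2-y)/\lambda$, and that $w\ge1/2$ on $[1/4,7/4]$.

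Let $g$ equal $1/(2B)$ on $[1/2,3/2]$, vanish outside $[1/4,7/4]$, and be linear in between. Then $g(y)\le w(2-y)/B$ and $g\le w$.

Put $m=\lfloor c_1N/\lambda^2\rfloor$ and $\rho=c_1/\lambda^3$, where $c_1>0$ is small in terms of $B$. For $a\in D$ and $0\le i\le m$, let $\chi_{a,i}$ indicate that the carrier at position $2N-p_a-2i$ has an $X$-mode different from both modes of $a$. That carrier will be the partner of $a$ in $i$ iterations, unless it is $a$ itself. We only use these indicators when $y_a$ is within $1/N$ of the support of $g$, and the positions concerned then lie strictly between $0$ and $2N$. Define
$$e_a=\frac1N\sum_{i=0}^{m-1}\Big(1-\frac im\Big)\chi_{a,i},\qquad\bar\chi_a=\frac1m\sum_{i=1}^m\chi_{a,i}.$$

Let $Q$ count the unordered pairs of distinct carriers $a,b\in D$ with $p_a+p_b\le2N$. For a large constant $A$ depending only on $B$, set
$$W=\sum_{a\in D}w(y_a),\qquad V=W+\sum_{a\in D}g(y_a)e_a-\frac{A\lambda}{N}Q.$$
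The second term averages over upcoming partners. The third pays for encounters between disagreements.

Each pair counted by $Q$ contains a carrier with $p_a<N$, whose weight is at least $1/\lambda$. Hence $Q\le\lambda W|D|$, and
$$W/2\le V\le2W\quad\text{if }|D|\le\rho N.\tag{A.5}$$
The positions are distinct and have the same parity, so
$$\frac{|D|(|D|-1)}{\lambda N}\le W\le C|D|.\tag{A.6}$$
Advancing all carriers changes $V$ and $W$ by at most $C_\lambda$. So does changing the modes of one carrier. Thus the increments over an iteration satisfy
$$|\Delta V|+|\Delta W|\le C_\lambda(1+J).\tag{A.7}$$

**Drift.** Call $X$ *balanced* if every $m$ consecutive carriers at positions in $[1,2N]$ contain each $X$-mode at least $m/(2B)$ times. Since $K\ge3$, this implies $\bar\chi_a\ge1/(2B)$. We claim that if $X$ is balanced and $|D|\le\rho N$, then
$$\mathbb E[\Delta V\mid\text{past}]\ge\frac{|D|}{2\lambda N}-\frac{C_\lambda}{N}.\tag{A.8}$$

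First advance the carriers without changing modes, ignoring the carrier that enters position 1. For $a\in D$ with $p_a<2N$, the quantity $w(y_a)+g(y_a)e_a$ changes by
$$\frac1N\{w'(y_a)+g(y_a)(\bar\chi_a-\chi_{a,0})\}+O(m/N^2).\tag{A.9}$$
The count $Q$ drops by the number of *collisions*, meaning pairs of partners that both belong to $D$. We now account for the changes of modes.

*(i) The terms $e_a$.* A rejection involving $a$ changes $e_a$ by at most $m/N$. A rejection involving one of its $m$ upcoming partners changes it by at most $2/N$. The expected loss is therefore at most $C\lambda m/N^2$ for each $a\in D$. New members of $D$ contribute nonnegative terms $g(y_a)e_a$.

*(ii) A member $a$ of $D$ whose partner is not in $D$, with $p_a\notin\{N,2N\}$.* Let $a$ hold modes $i\ne i'$, and let the partner hold $l$ in both ensembles. Let $r,r'$ be the two rejection probabilities.

If $l\in\{i,i'\}$, only one ensemble's decision affects the modes. The disagreement moves to the partner exactly when that ensemble rejects. If $l\notin\{i,i'\}$, then $a$ leaves $D$ only if both ensembles reject, while the partner joins $D$ if either rejects. These events have probabilities at most $\min(r,r')$ and at least $\max(r,r')$, under any coupling.

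In both cases, Assumption 3.4 gives some $r_*\in\{r,r'\}$ with
$$\mathbb P(a\text{ leaves }D)\le r_*,\qquad\mathbb P(\text{the partner joins }D)\ge r_*+\frac{\chi_{a,0}}{BN}.$$
By (A.4) and $g(y)\le w(2-y)/B$, the expected effect on $W$ is at least
$$-r_*f'(y_a)/\lambda+g(y_a)\chi_{a,0}/N-C\lambda/N^2.$$
Add (A.9). The terms in $\chi_{a,0}$ cancel, and up to $O((m+\lambda)/N^2)$ the sum is at least
$$\frac1N\Big\{\frac{f''(y_a)/2-B|f'(y_a)|}{\lambda}+\frac{g(y_a)}{2B}\Big\}\ge\frac1{\lambda N}.$$
The last inequality uses (A.4) when $|y_a-1|\ge1/2$. Otherwise it uses $g(y_a)=1/(2B)$ and that $\lambda$ is large.

*(iii) The other members of $D$.* The two carriers in a collision lose at most $C\lambda/N$ in expectation, through (A.9) and through $W$. For $A$ large, the drop in $Q$ covers this loss and leaves $1/(\lambda N)$ for each. The at most two carriers at positions $N$ and $2N$ lose at most $C/N$, since the first has no partner and the second has weight zero.

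*(iv) Increases of $Q$.* At most $2J+1$ carriers join $D$, and each raises $Q$ by at most $\rho N+2J+1$. By (A.3), we may charge each of them $A\lambda\rho$, with a total expected error of at most $C_\lambda/N$. The expected number that join as in (ii) is at most $4\lambda|D|/N$.

Any other new member either enters position 1, or comes from two partners outside $D$ whose swap was decided differently in the two ensembles. In the latter case both partners join. Each such event adds a carrier at a position at most $N$. Its weight is at least $1/\lambda\ge2A\lambda\rho$, which covers the charge.

Collecting these terms gives
$$\mathbb E[\Delta V\mid\text{past}]\ge\frac{|D|}N\Big(\frac1\lambda-\frac{C\lambda m}N-4A\lambda^2\rho\Big)-\frac{C_\lambda}N.$$
For $c_1$ small this is (A.8).

**Conclusion.** Put $\kappa=\rho^2/(2\lambda)$. By (A.6), $W\le\kappa N$ implies $|D|\le\rho N$. In the band $\kappa N/32<W\le\kappa N$ we also have $|D|\ge c_\lambda N$, so the drift (A.8) is at least $c_\lambda$ when $X$ is balanced. By (A.3), (A.7) and a second-order expansion, there is $\gamma>0$, independent of $N$, such that $e^{-\gamma V}$ is a supermartingale while $W$ is in the band and $X$ is balanced.

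By (A.5), going from $W\in[\kappa N/2,\kappa N]$ to $W\le\kappa N/32$ lowers $V$ by at least $3\kappa N/16$. By optional stopping, such a crossing of the band, starting at a given time and with $X$ balanced throughout, has probability at most $e^{-3\gamma\kappa N/16}$.

Three further events each have probability at most $e^{-c_\lambda N}$:

- $W\le\kappa N$ at time 0. The levels initially disagree independently with probability at least $1/B$, so a Chernoff bound gives $|D|>\rho N$.
- $X_t$ is unbalanced at a given time $t$. This is a Chernoff bound under the product measure $\Pi$.
- $|\Delta W|>\kappa N/2$ at a given iteration. This follows from (A.3) and (A.7).

At the meeting time $W=0$. So $\tau\le t$ requires one of these events, or a crossing of the band, by time $t$. A union bound gives $\mathbb P(\tau\le t)\le4(t+1)e^{-c_\lambda N}$, which proves the proposition. ∎

### A.4 Proof of Proposition 4.2

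Constants now depend only on $\theta_{\min}$ and $\theta_{\max}$. Put $\mu=(\theta-\theta_c)_+$. Let $x^v$ be $x$ with spin $v$ flipped, and let $\mathcal E_\theta(f)=\sum_v\pi_\theta[(f(x^v)-f(x))^2]$. Write $\Lambda_r(v)$ for the box of radius $r$ around $v$. Write $\pi_\Lambda$ and $\operatorname{Var}_\Lambda$ for the law and variance given the spins outside $\Lambda$.

**Random-cluster estimates.** Given the spins, open each edge with equal endpoints independently with probability $p=1-e^{-2\theta}$. The open edges have the random-cluster law $\phi$. Given them, clusters carry independent uniform signs. A dual edge is open when the edge it crosses is closed.

We use the FKG inequality, the domain Markov property and the comparison inequalities from Grimmett (2006). With fixed boundary spins, the edge law is the wired measure conditioned on the decreasing event that opposite boundary spins are not connected. It is therefore dominated by the wired measure, and this remains true after conditioning on some edges.

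We need two quantitative facts.

**(F1)** Suppose that $\ell=1$ or $\mu\ell\le1$. Under any boundary condition, a rectangle of length $\ell$ and width in $[\ell,3\ell]$ has no open crossing in the direction of its length with probability at least $c$.

This is Theorem 1.3 of Duminil-Copin et al. (2014), together with monotonicity in $p$. The case $\ell=1$ is immediate.

**(F2)** Suppose that $\mu>0$. Under any boundary condition on a surrounding box, a given face is joined to distance $r$ by a dual-open path with probability at most $Cre^{-\mu r}$.

Indeed, the dual parameter $\theta^*<\theta_c$ satisfies $\tanh\theta^*=e^{-2\theta}$, and its axial inverse correlation length is $2(\theta-\theta^*)\ge\mu$ (McCoy and Wu, 1973). Supermultiplicativity and the inequality of Messager and Miracle-Solé (1977) bound its two-point function by $e^{-\mu|v|_\infty}$. The Simon–Lieb inequality (Lieb, 1980) then gives the bound for the wired dual measure, which dominates all others.

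For $\mu>0$ and $1\le r\le n/8$, put $\zeta(r)=Cn^3e^{-\mu r}$. Let $\mathcal G_r$ be the event that no dual-open path on the torus reaches distance $r$ from its starting point. By (F2), $\phi(\mathcal G_r^c)\le\zeta(r)$. This has the following standard consequence.

**(F3)** The laws of the edges of $\Lambda_r$ under $\phi$ and under the wired measure on $\Lambda_{3r}$ are within $\zeta(r)$ in total variation.

To see this, condition $\phi$ on the edges outside $\Lambda_{3r}$. Couple the two measures monotonically while revealing, in the lower configuration, the dual-open clusters of the outside. On $\mathcal G_r$ the exploration stops at a circuit around $\Lambda_r$ that is open in both configurations. The conditional laws inside it agree.

**Lemma A.2.** *Let $\Lambda$ be a square of side $s\le n$, the whole torus if $s=n$. For all outside spins,*
$$\operatorname{Var}_\Lambda f\le(2s)^Ce^{C\mu s}\sum_{v\in\Lambda}\pi_\Lambda[(f(x^v)-f(x))^2].$$

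*Proof.* Consider $\Lambda=I\times I'$, where the sides are arcs or whole cycles, $s=|I|\ge|I'|\ge s/2$, and $s$ is large. Let $A$ and $A'$ each consist of $\lceil s/4\rceil$ consecutive columns. Place them at the two ends of $I$, or opposite each other if $I$ is a cycle. They are separated by one or two strips of width at least $s/5$.

Under the wired measure on $\Lambda\setminus A$, let $\mathcal C$ be the set of sites reached from $A$ by open paths in $\Lambda$. We first show that
$$\alpha:=\mathbb P(\mathcal C\cap A'=\emptyset)\ge ce^{-C\mu s}.$$
Let $\ell=\max(1,\lfloor\min(s/20,1/\mu)\rfloor)$. In each strip take a substrip of width $3\ell$, and cover its middle third by at most $C(1+\mu s)$ squares of side $\ell$ contained in it. A path across the strip visits one of these squares and travels distance $\ell$ from it. It therefore crosses one of at most four rectangles of the kind in (F1) around that square. The FKG inequality gives the bound on $\alpha$.

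Now fix the spins $x_A$, and couple their edge law below the wired one while revealing the edges incident to $A\cup\mathcal C$. All edges from $A\cup\mathcal C$ to the rest of $\Lambda$ are closed in both configurations. Given the exploration, the remaining spins thus have a law that does not depend on $x_A$. The law of $\mathcal C$ does not depend on $x_A$ either. So the laws of $x_{A'}$ given $x_A$ all dominate one measure of mass $\alpha$.

The reversible kernel $x_A\to x_{A'}\to x_A$ therefore has nontrivial eigenvalues at most $1-\alpha$. On centered functions, the sum of the conditional expectations given $x_A$ and given $x_{A'}$ has norm at most $1+\sqrt{1-\alpha}$. Hence
$$\operatorname{Var}_\Lambda f\le\frac2\alpha\,\pi_\Lambda[\operatorname{Var}_{\Lambda\setminus A}f+\operatorname{Var}_{\Lambda\setminus A'}f].$$

Both smaller rectangles have side ratio at most two. Each cut multiplies the Poincaré constant by at most $Ce^{C\mu s}$, and two cuts shrink the longer side by a factor $3/4$. Iterating down to bounded size proves the lemma. ∎

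Given $\varepsilon\in(0,1/2)$, call $\theta$ *cold* if $\mu n>C_0\log(n/\varepsilon)$, where $C_0$ is a large constant. If $\theta$ is not cold, Lemma A.2 bounds the Poincaré constant of the torus by $(n/\varepsilon)^C$. If $\theta$ is cold, let $r$ be the least positive integer with $\zeta(r)\le\varepsilon/n^2$. Then $\mu r\le C\log(n/\varepsilon)$ with $C$ independent of $C_0$, and $r\le n/8$ for $C_0$ large. Boxes of side at most $6r$ then have Poincaré constant at most $(n/\varepsilon)^C$, again with $C$ independent of $C_0$.

In the next two proofs we obtain errors $C\varepsilon$, which suffices after rescaling $\varepsilon$.

**Lemma A.3.** *If $T\ge(n/\varepsilon)^C$, then Assumption 3.1 holds with $\eta=\varepsilon$.*

*Proof.* A *cross* is a pair of closed lattice paths that wind around the torus with classes $(1,0)$ and $(0,1)$. Two such paths always intersect, so a configuration cannot have both a plus cross and a minus cross. Let $S(x)$ be $+1$, $-1$ or $0$ according as $x$ has a plus cross, a minus cross or neither. Put $s(x)=+$ if $S(x)=1$, and $s(x)=-$ otherwise. Take $x_j^\pm=\pm\mathbf 1$. The map $s$ and the heat bath maps are monotone.

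If $\theta$ is not cold, the chain is within $\varepsilon/n^2$ of equilibrium after $(n/\varepsilon)^C$ updates. By monotonicity and a union bound over sites, the local map is then constant with probability at least $1-C\varepsilon$. This settles that case.

Let $\theta$ be cold. Put $\varepsilon'=\varepsilon/n^2$, and let $b$ be the $\phi$-probability that a site $v$ is connected to distance $r$. Let $\Psi$ be the map formed by $T_0$ updates. The chain from $+\mathbf 1$ is dominated by the chain in the interior of $\Lambda_{3r}(v)$ with plus boundary. Its equilibrium magnetization at $v$ is the wired probability that $v$ is connected to the boundary. By Lemma A.2 and (F3), there is $T_0\le(n/\varepsilon)^C$, with $C$ independent of $C_0$, such that
$$\mathbb E[\Psi(+\mathbf 1)_v]\le b+C\varepsilon'.\tag{A.10}$$

Let $X\sim\pi_\theta$. On $\mathcal G_r$, duality in horizontal and vertical bands gives an open cross, which can be chosen to avoid any prescribed site. Every site connected to distance $r$ belongs to the cluster of that cross. Otherwise its cluster would lift to a bounded set in the plane, and the dual circuit around that set would violate $\mathcal G_r$. Since $S(X)$ is the sign of the cluster of the cross,
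$$\mathbb E[X_vS(X)]\ge b-C\varepsilon'.\tag{A.11}$$

On $\mathcal G_{\lfloor n/8\rfloor}$ there is likewise a cross avoiding the next updated site, so that update leaves $S$ nonzero and unchanged. Put $Y=\Psi(X)$. By stationarity, for $C_0$ large,
$$\mathbb P(S(Y)=S(X)\ne0)\ge1-T_0\zeta(\lfloor n/8\rfloor)\ge1-\varepsilon'.\tag{A.12}$$

Put $Z=\Psi(s(X)\mathbf 1)$. Monotonicity gives $S(X)(Z_v-Y_v)=2\cdot\mathbf 1(S(X)\ne0,\,Z_v\ne Y_v)$. By (A.10) and spin-flip symmetry, $\mathbb E[S(X)Z_v]\le b+C\varepsilon'$. By (A.11) applied to $Y$ and by (A.12), $\mathbb E[S(X)Y_v]\ge b-C\varepsilon'$. Summing over $v$ shows that, with probability at least $1-C\varepsilon$,
$$\Psi(X)=\Psi(s(X)\mathbf 1)\quad\text{and}\quad s(\Psi(X))=s(X).$$

Apply this to the first $T_0$ updates of the local move $\Phi$, and to the map $\Psi'$ formed by its last $T_0$ updates. With probability at least $1-C\varepsilon$,
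$$\Phi(X)=\Phi(s(X)\mathbf 1)=\Psi'\big(s(\Phi(X))\mathbf 1\big).$$
Each value of $s(X)$ has probability at least $1/3$. Conditioning on it shows that $\Phi(\pm\mathbf 1)=\Psi'(s(\Phi(\pm\mathbf 1))\mathbf 1)$ with probability at least $1-C\varepsilon$. On this event, $\Phi(+\mathbf 1)$ and $\Phi(-\mathbf 1)$ are equal if they have the same mode. Otherwise their modes are $+$ and $-$ respectively, by monotonicity. ∎

It remains to bound the mixing time uniformly in $T$. Since $N\ge n^2$, the measures $\pi_\theta$ with $\theta\in[\theta_{j-1},\theta_j]$ have ratios bounded by a constant. We use this repeatedly, and write $\mathcal E_j=\mathcal E_{\theta_j}$.

**Lemma A.4.** *With $M=(n/\varepsilon)^C$, for all $j$ and $f$,*
$$\pi_j(f^2)\le(1+\varepsilon)\pi_{j-1}(f^2)+M\mathcal E_{j-1}(f),\tag{A.13}$$
$$(\pi_jf-\pi_{j-1}f)^2\le2\varepsilon\,\pi_{j-1}(f^2)+M\mathcal E_{j-1}(f).\tag{A.14}$$

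*Proof.* Fix $\theta$ and an edge $e=uv$, and put $x_e=x_ux_v$. Let $\Lambda$ be the interior of $\Lambda_{3r}(u)$ if $\theta$ is cold, and the torus otherwise. The edge is open with probability $p\,\mathbb P(x_e=1)$. Domination by the wired measure and (F3) therefore give, for all outside spins,
$$\pi_\Lambda(x_e)\le\pi_\theta(x_e)+C\varepsilon/n^2.$$
This is trivial when $\Lambda$ is the torus.

Writing the covariance with two independent copies gives
$$|\operatorname{Cov}_\Lambda(f^2,x_e)|\le2\sqrt{2\pi_\Lambda(f^2)\operatorname{Var}_\Lambda f}\le\frac{\varepsilon}{n^2}\pi_\Lambda(f^2)+\frac{2n^2}{\varepsilon}\operatorname{Var}_\Lambda f.$$
We also have
$$\operatorname{Cov}_\theta(f^2,x_e)=\pi_\theta[\operatorname{Cov}_\Lambda(f^2,x_e)]+\pi_\theta[f^2(\pi_\Lambda(x_e)-\pi_\theta(x_e))].$$
Summing over edges and applying Lemma A.2,
$$\frac{d}{d\theta}\pi_\theta(f^2)=\operatorname{Cov}_\theta(f^2,U)\le C\varepsilon\,\pi_\theta(f^2)+(n/\varepsilon)^C\mathcal E_\theta(f).$$
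Grönwall's inequality gives (A.13).

Thus the bilinear form $\mathcal B(f,g)=(1+\varepsilon)\pi_{j-1}(fg)+M\mathcal E_{j-1}(f,g)-\pi_j(fg)$ is positive semidefinite, and $\mathcal B(1,1)=\varepsilon$. If $\pi_{j-1}f=0$, then $(\pi_jf)^2=\mathcal B(1,f)^2\le\varepsilon\mathcal B(f,f)$. Centering a general $f$ gives (A.14). ∎

**Verification of (A.1).** For a function $F$ of the ensemble, let $\mathcal L$ be the sum, over all levels and sites, of the mean squared change of $F$ under one spin flip. Let $\mathcal S=\sum_j\|D_jF\|^2$.

The operator $R$ is a product of commuting positive semidefinite contractions. Its factors include one heat bath update $Q_j$ at each level $j$. Hence $\mathcal R(F)\ge\langle F,(I-Q_j)F\rangle$ for every $j$, and $\mathcal L\le Cn^2N\,\mathcal R(F)$ for every $T\ge1$.

Fix $k$ and put $\tilde F=F-\Pi(F\mid x_{>k})$. For $j\le k$, suppressing the dependence on $x_{>k}$, define
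$$f_j(u)=\Pi(\tilde F\mid x_j=u,x_{>k}),\qquad G_j(z,u)=\Pi(\tilde F\mid x_{j-1}=z,x_j=u,x_{>k}).$$
Let $a_{j,k}$ be the $L^2(\Pi)$ norm of $f_j(x_j)$. Orthogonality of martingale increments gives $\operatorname{Var}F=\sum_ka_{k,k}^2$. Since $\theta_0\le\theta_c$, Lemma A.2 gives $a_{0,k}^2\le M\mathcal L$. Moreover,
$$f_j(u)=f_{j-1}(u)+\sum_z\pi_{j-1}(z)\{G_j(z,u)-G_j(u,z)\}+\sum_z\{\pi_{j-1}(z)-\pi_j(z)\}G_j(u,z).$$

Take norms with $u\sim\pi_j$, averaging also over $x_{>k}$. Bound the first term by (A.13), the second by $\|D_jF\|$, and the third by (A.14), using Jensen's inequality for the conditional expectations. This gives
$$a_{j,k}\le(1+\varepsilon)a_{j-1,k}+C(\mathcal S+M\mathcal L+\varepsilon\operatorname{Var}F)^{1/2}.$$
For $\varepsilon\le1/N$, iterating in $j$ and summing in $k$ yields
$$\operatorname{Var}F\le CN^3(\mathcal S+M\mathcal L+\varepsilon\operatorname{Var}F).$$
Choose $\varepsilon=cN^{-3}$ to absorb the last term. This proves (A.1) with $\Gamma=N^C$.

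**Verification of (A.2).** With $\alpha_j$ the acceptance probability,
$$\|F\|^2-\|S_jF\|^2=\Pi[\alpha_j(1-\alpha_j)(D_jF)^2].$$
If $U(x_j)>U(x_{j-1})$, then $\alpha_j(1-\alpha_j)\ge c/N$. A transposition changes $\Pi$ by a bounded factor. Hence the part of $\|D_jF\|^2$ coming from $U(x_j)\ne U(x_{j-1})$ is at most $CN(\|F\|^2-\|S_jF\|^2)$.

For ties, fix neighboring sites $v,v'$. Flipping $v$, or $v'$, or both changes $U(x_j)$, because the mixed second difference of $U$ is $\pm4$. Perform the transposition by making that flip, transposing, and flipping back. The contribution of ties is then at most a constant times the sum of $\mathcal L$ and the contribution just bounded. This proves (A.2) with $\Gamma=N^C$.

Since $\log(1/\min\Pi)\le Cn^2N$, Lemma A.1 gives $t_\star\le N^C$ uniformly in $T$. Lemma A.3 with $\varepsilon=N^{-C'}$, for $C'$ large, verifies the hypothesis of Proposition 3.1. Proposition 4.2 follows. ∎
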